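\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Up}{\mathrm U}
\newcommand{\Dn}{\mathrm D}
\newcommand{\Hb}{\overline H}
\newcommand{\Hh}{\widehat H}
\newcommand{\qh}{\widehat q}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{Horizon-free estimation of reliability curves for semi-Markov models}
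\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many independent trajectories of a discrete-time semi-Markov system are needed to estimate a whole reliability curve over the observation window. Both the number of unknown transition probabilities and the number of ordinates grow with the horizon $M$. We prove that the required number of trajectories is nevertheless bounded independently of $M$. With $s$ physical states and $L$ trajectories, the nonparametric plug-in estimators of the reliability function and of the discrete-time intensity of the hitting time have expected maximal error at most a polynomial in $s$ divided by $\sqrt L$. This holds for every kernel, initial law and horizon, without exposure, moment, aperiodicity or mixing conditions. For fixed $s$, the intensity estimator attains the minimax order, whereas the observed failure frequencies lose a factor $\sqrt{\log M}$. For general age-dependent occupation probabilities, every estimator loses this factor. The proofs combine a maximal inequality for the product-limit estimator, a comparison of killed chains and the spectral representation of renewal sequences.
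\end{abstract}

\section{Introduction}
\label{S:1}

In a semi-Markov model, the next transition of a system may depend on the time spent in its current state. This flexibility explains the use of such models for repairable systems; see \citet{BL08}. Two standard summaries are the reliability function $R(n)$, the probability that no failure has occurred by time $n$, and the discrete-time intensity of the hitting time (DTIHT) $r(m)$, the probability that a failure occurs at time $m$.

Nonparametric estimation of the kernel from censored histories goes back to \citet{LSZ78} and \citet{Gill80}. Limit theorems for plug-in indicators are given by \citet{VL15} and \citet{OHY23}, and for the renewal function by \citet{GP93}. The closest work is that of \citet{THV26}, who observe $L$ trajectories up to a common horizon $M$ and fit the Markov chain formed by the state and its backward recurrence time. For fixed $M$, they obtain a joint Gaussian limit and simultaneous envelopes for the DTIHT sequence. For growing horizons, they point to the need for diverging exposure of every required transition row and for control of the number of rows. All these limit theorems concern a fixed underlying law.

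The question considered here is whether a longer window requires more trajectories when the kernel is arbitrary. There are reasons to expect that it does. The fitted chain has of order $s^2M$ parameters, and most of its rows may never be visited. Errors in the sojourn laws are convolved up to $M$ times, and a nearly periodic system does not forget them. Moreover, a maximum over $M$ ordinates usually costs a factor $\sqrt{\log M}$.

Dependence on the horizon has been studied for finite Markov decision processes. \citet{Ren21} bound the plug-in error up to logarithmic factors under a minimal-visitation condition, while \citet{LWY21} and \citet{ZJD22} obtain guarantees entirely free of the horizon. These results depend on the number of Markov states, which is $sM$ here. The method of \citet{LWY21} shows that fitted and true path probabilities are close, and this is false in our model. If a state is visited once and its sojourn time is uniform on $\{1,\ldots,M\}$, the two path laws are at total variation distance at least $1-L/M$.

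The paper makes three contributions. First, we show that the unmodified plug-in estimator of \citet{THV26} satisfies
\begin{equation*}
\EE\max_{1\le m\le M}|\widehat r(m)-r(m)|\le\frac{C\,|\Dn|\,s^{7/2}}{\sqrt L}
\end{equation*}
for every kernel, initial law and horizon, where $\Dn$ is the set of failed states and $C$ is an absolute constant (Theorem~\ref{thm:r}).

Second, we prove the corresponding bound $Cs^2/\sqrt L$ for the plug-in reliability function (Theorem~\ref{thm:R}). Since it does not depend on the time grid, it passes to continuous time.

Third, we show that the order $L^{-1/2}$ is optimal and that some power of $s$ is necessary for the DTIHT. The observed failure frequencies do not have a horizon-free risk, and no estimator has one for general events of the coupled chain.

Section~\ref{S:2} fixes the model and the estimators. Section~\ref{S:3} gives deterministic bounds for the two indicators. Section~\ref{S:4} controls the fitted kernel and proves the two theorems. Section~\ref{S:5} contains the lower bounds, and Section~\ref{S:6} lists what remains open.

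\section{Semi-Markov framework and plug-in estimators}
\label{S:2}

This section recalls the estimators and rewrites the fitted coupled chain as a semi-Markov chain. The latter form involves only the physical states and is used in all proofs.

\subsection{Observation scheme and reliability curves}

Let $Z$ be a semi-Markov chain on $E=\{1,\ldots,s\}$ with initial law $\alpha$ and kernel $q_{il}(x)$, $x\ge1$, where $q_{ii}=0$. Time $0$ counts as an entry into $Z_0$. The backward recurrence time, or age, is denoted by $U_m$. The set $E$ is partitioned into nonempty sets $\Up$ and $\Dn$ of operational and failed states. The targets are
\begin{align*}
R(n)&=\PP(Z_0,\ldots,Z_n\in\Up), &&0\le n<M,\\
r(m)&=\PP(Z_{m-1}\in\Up,\ Z_m\in\Dn), &&1\le m\le M.
\end{align*}

We observe $L$ independent copies of $(Z_0,\ldots,Z_M)$. Let $N_{i,u}$ be their total number of visits to the coupled state $(i,u)$ before time $M$. Let $\widehat p_{i,u;l}$ be the proportion of these visits followed by the physical state $l$, with $0/0=0$. The fitted coupled chain moves from $(i,u)$ to $(i,u+1)$ with probability $\widehat p_{i,u;i}$, and to $(l,0)$ with probability $\widehat p_{i,u;l}$ for $l\ne i$. The estimators $\widehat R$ and $\widehat r$ are the above probabilities for this substochastic chain, started from the empirical initial law $\widehat\alpha$.

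Replacing $\widehat\alpha$ by $\alpha$ changes every ordinate by at most $\sum_i|\widehat\alpha_i-\alpha_i|$, whose mean is at most $\sqrt{s/L}$. In the proofs we therefore start the fitted chain from $\alpha$.

\subsection{The fitted kernel}

Add a state $\partial$ that receives the mass lost at unvisited rows, and put $E_\partial=E\cup\{\partial\}$ and $\widehat p_{i,u;\partial}=\one\{N_{i,u}=0\}$. The \emph{outcome} $(J,X)$ of a sojourn consists of its destination and its length. Sojourns longer than $M$ are made infinite, which changes neither the data nor the targets. Thus each row $q_i$ is a probability on
\begin{equation*}
\Omega=(E_\partial\times\{1,\ldots,M\})\cup\{\infty\},
\end{equation*}
where $X=\infty$ at the last point. The fitted row is the product-limit law
\begin{equation*}
\qh_i(l,x)=\widehat p_{i,x-1;l}\prod_{u<x-1}\widehat p_{i,u;i},\qquad l\ne i,
\end{equation*}
with the remaining mass at $\infty$. Sojourns in $\partial$ are infinite under both kernels. Then $\widehat R$ and $\widehat r$ are the reliability function and the DTIHT of $\qh$, with $\partial$ belonging to neither $\Up$ nor $\Dn$.

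We write
\begin{equation*}
\eps=L^{-1/2},\qquad \Delta_i=\qh_i-q_i,\qquad \Hb_i(u)=q_i(X>u),\qquad \Hh_i(u)=\qh_i(X>u).
\end{equation*}
For a signed measure $p$ on $\Omega$, $pf$ is the integral of $f$ and $p(f;A)$ is its integral over $A$. For an event $\cE$, put $\|Y\|_\cE=\EE(\|Y\|^2;\cE)^{1/2}$. The letter $\zeta$ denotes a complex number of modulus one, and $C$ an absolute constant that may change between lines. We use $0\cdot\infty=0$.

\section{Structural bounds for the reliability indicators}
\label{S:3}

The results of this section involve no sampling. They bound the influence of individual sojourns on the two indicators, however many jumps occur before the horizon.

\subsection{Killing probabilities}

\begin{defn}
A \emph{rate} is a family $c=(c_i(\tau))$, $i\in E_\partial$, $\tau\ge0$, of non-negative numbers that is non-increasing in $\tau$ and vanishes for $\tau\ge M$. At an entry into $i$ at time $\tau$, the chain is killed with probability $c_i(\tau)\wedge1$.
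\end{defn}

Fix a kernel $p=(p_i)$ on $\Omega$ and a rate $c$. Let $K(c)$ be the probability of being killed under the initial law $\alpha$. Let $W_i(\tau)$ be this probability for a chain that arrives alive in $i$ at time $\tau$, and put $\Phi_\tau=W_J(\tau+X)$, with value zero if $X=\infty$. Finally, let $\psi_i(\tau)$ be the probability of entering $i$ at time $\tau$ and being alive after that entry. Since $(1-c\wedge1)c\le c\wedge1$,
\begin{equation}
\label{eq:cost}
\sum_{i,\tau}\psi_i(\tau)c_i(\tau)\le K(c).
\end{equation}

\begin{proposition}
\label{prop:variation}
For every kernel and every rate,
\begin{equation*}
\sum_{i\in E}\sum_{\tau<M}\psi_i(\tau)\,p_i|\Phi_\tau-p_i\Phi_\tau|\le2sK(c).
\end{equation*}
\end{proposition}

\begin{proof}
Suppose that the chain survives an entry into $i$ at time $\tau$. Let $A$ be the event that it is then killed at or before its next entry into $i$. If it survives that next entry, at a time $\tau'>\tau$, its remaining killing probability is $p_i\Phi_{\tau'}\le p_i\Phi_\tau$. Hence $\Phi_\tau\le\PP(A\mid J,X)+p_i\Phi_\tau$, and
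\begin{equation*}
p_i|\Phi_\tau-p_i\Phi_\tau|=2p_i(\Phi_\tau-p_i\Phi_\tau)^+\le2\PP(A).
\end{equation*}
Now $\psi_i(\tau)\PP(A)$ is the probability that the chain is killed and that its last survived entry into $i$ is at time $\tau$. For each $i$, these probabilities sum to at most $K(c)$.
\end{proof}

\subsection{Renewal structure of the hitting intensity}
\label{subsec:renewal}

Fix $j\in\Dn$ and call a jump \emph{marked} if it goes from $\Up$ to $j$. Let $\PP_i$ be the law of the true chain started in $i$. Let $T$ be the time of the first marked jump and $S$ the time of the first return to the initial state, both possibly infinite. Define
\begin{equation*}
a_i=\PP_i(T\le S),\qquad
\Gamma_i=\EE_j\,\#\{\text{entries into $i$ at times smaller than }T\}.
\end{equation*}
From any initial state, the mean number of entries into $i$ before $T$ is at most $1/a_i$.

Under $\PP_j$, the marked jumps form a renewal process. Let $g(n)$ be the probability of a marked jump at time $n\ge1$, with $g(0)=1$ and $g=0$ on $[-\infty,0)$. For $t\ge1$, define the following functions of the first outcome:
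\begin{equation*}
f_{i,t}=\EE_i\{g(t-T)\mid J,X\},\quad
\Phi_{i,t}=\PP_i(T\le t\mid J,X),\quad
\phi^\zeta_{i,t}=\EE_i(\zeta^T;T\le t\mid J,X).
\end{equation*}
They are defined on all of $\Omega$ by prescribing the first outcome and continuing with $q$. The probability under $\PP_i$ of a marked jump at time $t$ is $h_i(t)=q_if_{i,t}$. We set $h_i(t)=0$ for $t\le0$.

\begin{proposition}
\label{prop:renewal}
There is a probability measure $\mu$ on the unit circle, depending only on the model and on $j$, such that
\begin{equation}
\label{eq:spectral}
f_{i,t}=\int\zeta^{-t}\phi^\zeta_{i,t}\,\mu(d\zeta).
\end{equation}
Moreover,
\begin{equation}
\label{eq:local}
q_i|\Phi_{i,t}-q_i\Phi_{i,t}|\le2a_i,\qquad
q_i|\phi^\zeta_{i,t}-q_i\phi^\zeta_{i,t}|^2\le32a_i,
\end{equation}
and
\begin{equation}
\label{eq:energy}
\sum_{i\in E}\Gamma_i\sum_{t\ge1}q_i|f_{i,t}-h_i(t)|^2\le1.
\end{equation}
\end{proposition}

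\begin{proof}
We recall the representation of \citet{Ken59}. Put $G(z)=\EE_j(z^T;T<\infty)$. The function $(1+G)/(1-G)=1+2\sum_{n\ge1}g(n)z^n$ has positive real part in the unit disc. By Herglotz's theorem, $g(n)=\int\zeta^{-n}\mu(d\zeta)$ for $n\ge0$ and some probability $\mu$. This gives \eqref{eq:spectral}.

For \eqref{eq:local}, work under $\PP_i$. On $\{S<T\}$, put $T'=T-S$ and $\Lambda=\zeta^S$. On the complement, let $T'$ be an independent copy of $T$ and put $\Lambda=1$. Then $T'$ has the law of $T$ and is independent of $(\Lambda,J,X)$. The event $\{T\le t<T'\}$ is contained in $\{T\le S\}$. Since $T$ and $T'$ have the same law,
\begin{equation*}
\PP(T'\le t<T)=\PP(T\le t<T')\le a_i.
\end{equation*}
The first bound follows, because $\Phi_{i,t}-q_i\Phi_{i,t}$ is the conditional mean of $\one\{T\le t\}-\one\{T'\le t\}$.

Let $I=\zeta^T\one\{T\le t\}$, define $I'$ likewise from $T'$, and put $z=\EE I$. We have $I=\Lambda I'$ unless $T\le S$ or $T'\le t<T$. Thus $\EE|I-\Lambda I'|\le4a_i$ and $\EE|I-\Lambda I'|^2\le8a_i$. In particular, $|z|\,|1-\EE\Lambda|\le4a_i$, so that
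\begin{equation*}
\EE|z\Lambda-z|^2=2|z|^2\operatorname{Re}(1-\EE\Lambda)\le8a_i.
\end{equation*}
The second bound follows from
\begin{equation*}
\phi^\zeta_{i,t}-z=\EE(I-\Lambda I'\mid J,X)+\EE(z\Lambda-z\mid J,X).
\end{equation*}

For \eqref{eq:energy}, let $\gamma_i(n)$ be the probability under $\PP_j$ of an entry into $i$ at time $n<T$. Revealing the outcomes one at a time gives the martingale decomposition
\begin{equation*}
\VV_j\{g(t-T)\}=\sum_i\sum_{n<t}\gamma_i(n)\,q_i|f_{i,t-n}-h_i(t-n)|^2.
\end{equation*}
Its sum over $t\ge1$ is the left side of \eqref{eq:energy}. Since $\EE_jg(t-T)=g(t)$ for $t\ge1$, we have for every $N$
\begin{equation*}
\sum_{t=1}^N\VV_j\{g(t-T)\}\le\sum_{t=0}^Ng(t)^2-\sum_{t=1}^Ng(t)^2=1.\qedhere
\end{equation*}
\end{proof}

\section{Estimation and uniform risk bounds}
\label{S:4}

We first bound the error of one fitted row, and then compare the fitted and true chains under killing. This comparison gives the result for reliability. It also controls the number of visits made by the fitted chain, which is needed for the DTIHT.

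\subsection{Product-limit estimation under a common horizon}

Let $n_i(u)$ be the number of entries into $i$, over all trajectories, at times at most $M-1-u$. The censoring of a sojourn depends on earlier sojourns, so the usual martingale in the age variable is not available; see \citet{Gill80} and \citet{Sel88}. We use instead the fact that, with a common horizon, the censoring bounds decrease when the entries are listed in calendar order. The index $i$ is omitted in this subsection.

\begin{proposition}
\label{prop:PL}
Let $n_0>0$ and $1\le w\le M$, with $\Hb(w-1)>0$. There is an event $\cE$, on which $N_u>0$ for all $u<w$, such that
\begin{equation*}
\PP(\cE^c)\le\PP\{n(w-1)<n_0\}+\frac{C}{n_0\Hb(w-1)}
\end{equation*}
and the following bounds hold for deterministic functions $f$ on $\Omega$.
\begin{enumerate}
\item[(a)] If $f$ is Hilbert-valued and constant on $\{X>w\}$, then $\|\Delta f\|_\cE\le C(q\|f\|^2/n_0)^{1/2}$.
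\item[(b)] If $f$ is complex and $|f|\le1$, then $\bigl\|\max_{v\le w}|\Delta(f;X\le v)|\bigr\|_\cE\le C(q|f|/n_0)^{1/2}$.
\end{enumerate}
For $w=0$, both bounds hold trivially on the sure event.
\end{proposition}

\begin{proof}
Attach an independent i.i.d.\ sequence of outcomes to each state. Run the $L$ trajectories together in calendar time, breaking ties by their index, and give each entry the first unused outcome of its state. This generates the correct sampling law. Let $Y_k=(J_k,X_k)$ be the sequence attached to $i$. Let $t_k$ be $M$ minus the time of the $k$-th entry into $i$, or zero if this entry does not occur before $M$. Then $t_1\ge t_2\ge\cdots$, and $t_k$ is determined by $Y_1,\ldots,Y_{k-1}$, the initial states and the other sequences. Also,
\begin{equation*}
n(u)=\#\{k:t_k>u\},\qquad N_u=\sum_{k\le n(u)}\one\{X_k>u\}.
\end{equation*}

Let $f_v$ equal $f$ on $\{X\le v\}$ and $q(f\mid X>v)$ on $\{X>v\}$, the latter being zero if $\Hb(v)=0$. This is a martingale in $v$ under $q$. Put
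\begin{equation*}
A_n(f)=\max_{n'\le n}\max_{v\le M}\Bigl\|\sum_{k\le n'}(f_v-f_0)(Y_k)\Bigr\|
+2\max_{n'\le n}\Bigl\|\sum_{k\le n'}(f_{t_k}-f_0)(Y_k)\Bigr\|.
\end{equation*}
Apply Doob's inequality to the first term in $n'$ and then in $v$, as in \citet{Cai70}. The sum in the second term is a martingale in $n'$. Hence $A_n(f)$ has $L^2$ norm at most $8(nq\|f\|^2)^{1/2}$. Because $(t_k)$ is non-increasing, $v\wedge t_k$ equals $v$ on an initial segment of indices and $t_k$ afterwards. Therefore
\begin{equation}
\label{eq:stair}
\max_v\Bigl\|\sum_{k\le n}(f_{v\wedge t_k}-f_0)(Y_k)\Bigr\|\le A_n(f).
\end{equation}
With $n_d=2^dn_0$, define $B(f)=\sum_{d\ge0}4A_{2n_d}(f)/n_d$. Its $L^2$ norm is at most $C(q\|f\|^2/n_0)^{1/2}$.

Let $f^*=\one\{X>w-1\}/\Hb(w-1)$ and
\begin{equation*}
\cE=\{n(w-1)\ge n_0,\ B(f^*)\le1/2\}.
\end{equation*}
Chebyshev's inequality gives the bound on $\PP(\cE^c)$. We now work on $\cE$. For $u<w$ we have $f^*_u=\one\{X>u\}/\Hb(u)$. Choosing $d$ with $n_d\le n(u)<2n_d$, we obtain
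\begin{equation}
\label{eq:risk}
\Bigl|\frac{N_u}{n(u)\Hb(u)}-1\Bigr|\le\frac{A_{2n_d}(f^*)}{n_d}\le\frac18.
\end{equation}
In particular $N_u>0$. The weights $\kappa(u)=\Hh(u)/N_u$, $u<w$, are non-decreasing, since $N_{u+1}$ is at most the number of visits to age $u$ that are not followed by a jump. The increment $f_{u+1}-f_u$ vanishes on $\{X\le u\}$ and is constant on $\{X>u+1\}$. Thus the definition of $\qh$ gives, for $v\le w$,
\begin{equation*}
\Delta f_v=\sum_{u<v}\kappa(u)D_u,\qquad D_u=\sum_{k\le n(u)}(f_{u+1}-f_u)(Y_k).
\end{equation*}
The ages with $n_d\le n(u)<2n_d$ form an interval. By \eqref{eq:stair}, the sum of $D_u$ over any of its subintervals has norm at most $2A_{2n_d}(f)$. Summation by parts on each interval shows that
\begin{equation}
\label{eq:abel}
\|\Delta f_v\|\le B(f),
\end{equation}
provided that $\kappa(u)\le2/n(u)$ for all $u<v$. This condition holds by induction. Indeed, if it holds below an age $v<w$, then \eqref{eq:abel} for $f^*$ gives $\Hh(v)\le\frac32\Hb(v)$, and \eqref{eq:risk} gives $\kappa(v)\le12/\{7n(v)\}$. Hence \eqref{eq:abel} holds for all $v\le w$. Taking $v=w$ proves (a).

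For (b), the definition of $f_v$ gives
\begin{equation*}
|\Delta(f;X\le v)|\le B(f)+\min\{q|f|,\Hb(v)\}\,\bigl|\Hh(v)/\Hb(v)-1\bigr|,
\end{equation*}
where the last term is absent if $\Hb(v)=0$. Group the ages $v\le w$ according to $2^{-d-1}<\Hb(v)\le2^{-d}$. Apply \eqref{eq:abel} to $\one\{X>v^*\}/\Hb(v^*)$, where $v^*$ is the largest age of the group. The maximum of $|\Hh/\Hb-1|$ over the group then has $\cE$-norm at most $C(2^d/n_0)^{1/2}$. Finally, $\sum_d2^{d/2}\min\{q|f|,2^{-d}\}\le C(q|f|)^{1/2}$.
\end{proof}

\subsection{Short and long sojourns}

The mean number of visits to a state may be dominated by trajectories too rare to be sampled. We therefore use a truncated mean; \citet{LWY21} use quantiles of the visit counts for a similar purpose.

Let $\nu_i(\tau)$ be the number of entries of one trajectory into $i$ up to time $\tau$. Call $i\in E$ \emph{regular} if $\PP\{\nu_i(M-1)\ge1\}\ge\eps$. For such a state, choose $\delta_i>0$ by continuity so that
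\begin{equation*}
F_i(\tau)=\eps^{-1}\EE\{1\wedge\eps\delta_i\nu_i(\tau)\}
\end{equation*}
satisfies $F_i(M-1)=1$, and put $F_i(-1)=0$. Thus $1/\delta_i$ is an effective number of visits. Chernoff's inequality for the $L$ copies of $1\wedge\eps\delta_i\nu_i(\tau)$ gives
\begin{equation}
\label{eq:chernoff}
\PP\Bigl\{n_i(M-1-\tau)<\frac{LF_i(\tau)}{2\delta_i}\Bigr\}\le e^{-F_i(\tau)/(8\eps)}.
\end{equation}

Write $K^0$ for the killing probability under the true kernel. For a rate with $c_\partial=0$,
\begin{equation}
\label{eq:truekill}
K^0(c)\le s\eps+\sum_{i\ \mathrm{regular}}\langle c_i\rangle_i,\qquad
\langle c_i\rangle_i=\frac1{\delta_i}\sum_{\tau<M}c_i(\tau)\{F_i(\tau)-F_i(\tau-1)\}.
\end{equation}
Indeed, a non-regular state is entered before $M$ with probability below $\eps$. For a regular state, the event $\{\eps\delta_i\nu_i(M-1)>1\}$ has probability at most $\eps$. The probability that this event fails and that $i$ is entered at time $\tau$ is at most $\{F_i(\tau)-F_i(\tau-1)\}/\delta_i$.

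Let $\tau_i$ be the first time at which $F_i\ge1/2$. The mean number of entries into $i$ during $[\tau_i,M-1]$ is at least $1/(2\delta_i)$, and at most one of them can have a sojourn of length $M-\tau_i$ or more. Consequently,
\begin{equation}
\label{eq:vi}
v_i:=\min\{v\ge0:\Hb_i(v)\le2\delta_i\}\le M-1-\tau_i.
\end{equation}
A sojourn in $i$ is called \emph{short} if $X\le v_i$, and \emph{long} otherwise.

We measure the two kinds of error separately. For $l\in E$, let $\mathcal A_{il}$ consist of the sets $\{J=l,X\le v\}$ and $\{J=l,v<X\le v_i\}$ with $0\le v\le v_i$. Let $e_i^\zeta$ be the vector formed by an orthonormal basis, in $L^2(q_i)$, of the span of the $2s$ functions $\one\{J=l,X\le v_i\}$ and $\zeta^X\one\{J=l,X\le v_i\}$. Define
\begin{align*}
\eta_{il}(\zeta)&=\max_{A\in\mathcal A_{il}}\frac{|\Delta_i(\zeta^X;A)|}{q_i(A)+\delta_i},\\
\eta_i(\zeta)^2&=\sum_{l\in E}\eta_{il}(\zeta)^2+\frac{\|\Delta_ie_i^\zeta\|^2}{\delta_i}+\frac{|\Delta_i(X>v_i)|^2}{\delta_i^2},\\
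\beta_i(\tau,\zeta)&=\sum_{l\in E_\partial}\max_{v\le M-\tau}|\Delta_i(\zeta^X;J=l,\ v_i<X\le v)|.
\end{align*}
Let $\eta$ be the maximum of $\eta_i(1)$ over the regular states, or zero if there are none.

\begin{proposition}
\label{prop:good}
There is an event $\cG$ with $\PP(\cG^c)\le Cs^2\eps$ on which $\eta\le1/(4s)$ and $\qh_i(J=\partial,X\le v_i)=0$ for all regular $i$. For each regular $i$ and each fixed $\zeta$,
\begin{equation*}
\|\eta_i(\zeta)\|_\cG\le C\sqrt s\,\eps,\qquad
\EE\{\langle\beta_i(\cdot,\zeta)\rangle_i;\cG\}\le Cs\eps.
\end{equation*}
In particular, $\|\eta\|_\cG\le Cs\eps$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:PL} with $w=v_i$ and $n_0=L/(4\delta_i)$, and call the resulting event $\cE_i$. If $v_i\ge1$, then $n_0\Hb_i(v_i-1)\ge L/2$. By \eqref{eq:chernoff} and \eqref{eq:vi}, $\PP(\cE_i^c)\le C\eps$. Part (a) shows that the last two terms of $\eta_i(\zeta)^2$ have mean at most $Cs\eps^2$ on $\cE_i$.

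The family $\mathcal A_{il}$ consists of two nested chains of sets. In either chain, let $A^d$ be the largest set with $q_i(A^d)\le2^d\delta_i$. Every smaller set of the chain has the form $A^d\cap\{X\le v\}$ or $A^d\setminus\{X\le v\}$. By part (b) for $f=\zeta^X\one_{A^d}$, the maximum of $|\Delta_i(\zeta^X;A)|$ over $A\subset A^d$ in the chain has $\cE_i$-norm at most $C\eps\delta_i2^{d/2}$. If $d\ge0$ is the least index with $A\subset A^d$, then $q_i(A)+\delta_i\ge2^{d-1}\delta_i$. Summing over $d$ gives $\|\eta_{il}(\zeta)\|_{\cE_i}\le C\eps$, and hence $\|\eta_i(\zeta)\|_{\cE_i}\le C\sqrt s\,\eps$. Put
\begin{equation*}
\cG=\{\eta\le1/(4s)\}\cap\bigcap_i\cE_i.
\end{equation*}
Markov's inequality gives the bound on $\PP(\cG^c)$.

It remains to treat $\beta_i$. On $\cG$, each of its $s+1$ terms is at most $\Hh_i(v_i)+\Hb_i(v_i)\le5\delta_i$. Fix $\tau$ with $F=F_i(\tau)>0$ and put $\lambda=\eps\delta_iF^{-1/2}$. We claim that the mean of each term on $\cG$ is at most
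\begin{equation}
\label{eq:longmean}
C\lambda+5\delta_ie^{-F/(8\eps)}.
\end{equation}
This is clear if $\lambda>\delta_i$. Otherwise, apply Proposition~\ref{prop:PL} with $n_0=LF/(2\delta_i)=\delta_i/(2\lambda^2)$, and with $w$ the least $v\ge0$ such that $v=M-\tau$ or $\Hb_i(v)\le\lambda$. The exceptional event has probability at most $e^{-F/(8\eps)}+C\lambda/\delta_i$, so its contribution is within \eqref{eq:longmean}. Outside it, part (b) bounds the mean of the maximum over $v\le w$ by $C(\delta_i/n_0)^{1/2}\le C\lambda$. If $w<M-\tau$, larger values of $v$ add at most
\begin{equation*}
\Hh_i(w)+\Hb_i(w)\le2\lambda+|\Delta_i(X>w)|,
\end{equation*}
which contributes at most $C\lambda$ by part (a). This proves the claim. Since \eqref{eq:longmean} decreases in $F$,
\begin{equation*}
\EE\{\langle\beta_i(\cdot,\zeta)\rangle_i;\cG\}\le Cs\int_0^1\bigl(\eps F^{-1/2}+e^{-F/(8\eps)}\bigr)\,dF\le Cs\eps.\qedhere
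\end{equation*}
\end{proof}

\subsection{Comparison of the fitted and true chains}

The statements of this subsection hold for each sample in $\cG$. They may therefore be applied to functions and rates that depend on the data. For $0\le\sigma\le1$, let $q^\sigma=(1-\sigma)q+\sigma\qh$, and mark the quantities computed from this kernel by the superscript $\sigma$.

\begin{proposition}
\label{prop:monotone}
Let $i$ be regular and $\tau<M$. Let $\Phi:\Omega\to[0,1]$ be non-increasing in $x$ for each destination and zero on $\{X>M-\tau\}$. Given measurable functions $k_l$ with $|k_l|\le1$ and a number $y\in[0,1]$, put
\begin{equation*}
\phi(l,x)=\zeta^x\int_0^{\Phi(l,x)}k_l(\omega)\,d\omega,\qquad \phi(\infty)=0,\qquad z_l=\int_0^yk_l(\omega)\,d\omega.
\end{equation*}
Then, on $\cG$, for every $\sigma\in[0,1]$ and $|z|\le1$,
\begin{align}
|\Delta_i(\phi-\zeta^Xz_J;X\le v_i)|&\le2\eta_i(\zeta)\bigl(q_i^\sigma|\Phi-y|+\sqrt s\,\delta_i\bigr),\label{eq:short}\\
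|\Delta_i(\phi-z;X>v_i)|&\le\beta_i(\tau,\zeta)+\eta_i(1)\delta_i.\label{eq:long}
\end{align}
\end{proposition}

\begin{proof}
On $\{J=l,X\le v_i\}$,
\begin{equation*}
\phi-\zeta^Xz_l=\int_y^1k_l(\omega)\zeta^X\one\{\Phi\ge\omega\}\,d\omega-\int_0^yk_l(\omega)\zeta^X\one\{\Phi<\omega\}\,d\omega,
\end{equation*}
and the level sets, restricted to this set, belong to $\mathcal A_{il}$. Since $\eta\le1/2$, every $A\in\mathcal A_{il}$ satisfies $q_i(A)+\delta_i\le2\{q_i^\sigma(A)+\delta_i\}$. Destination $l\in E$ thus contributes at most $2\eta_{il}(\zeta)\{q_i^\sigma(|\Phi-y|;J=l)+\delta_i\}$, and $\partial$ contributes nothing. Summing and using $\sum_l\eta_{il}\le\sqrt s\,\eta_i$ gives \eqref{eq:short}. For $\omega>0$, the set $\{J=l,X>v_i,\Phi\ge\omega\}$ has the form $\{J=l,v_i<X\le v\}$ with $v\le M-\tau$. Hence $|\Delta_i(\phi;X>v_i)|\le\beta_i(\tau,\zeta)$, which gives \eqref{eq:long}.
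\end{proof}

Define a rate $b$ by setting, for $\tau<M$,
\begin{equation*}
b_i(\tau)=3\sqrt s\,\eta_i(1)\delta_i+\beta_i(\tau,1)
\end{equation*}
for regular $i$, $b_i(\tau)=1$ for the other states of $E$, and $b_\partial=0$. Since $\langle\delta_i\rangle_i=1$, Proposition~\ref{prop:good} gives
\begin{equation}
\label{eq:b}
\EE\{\langle b_i\rangle_i;\cG\}\le Cs\eps.
\end{equation}

\begin{proposition}
\label{prop:compare}
On $\cG$, every rate $c\ge b$ satisfies
\begin{equation*}
\Bigl|\frac{d}{d\sigma}K^\sigma(c)\Bigr|\le4s\eta K^\sigma(c)+K^\sigma(b),\qquad K^\sigma(c)\le e^2K^0(c).
\end{equation*}
\end{proposition}

\begin{proof}
With $c'=c_i(\tau)\wedge1$, we have $W_i^\sigma(\tau)=c'+(1-c')q_i^\sigma\Phi_\tau^\sigma$. Differentiating this finite recursion and iterating gives
\begin{equation*}
\frac{d}{d\sigma}K^\sigma(c)=\sum_{i}\sum_{\tau<M}\psi_i^\sigma(\tau)\,\Delta_i\Phi_\tau^\sigma.
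\end{equation*}
Only regular states contribute, because the other states of $E$ kill the chain and $\Delta_\partial=0$. Apply Proposition~\ref{prop:monotone} with $\zeta=1$, $k_l=1$ and $y=z=q_i^\sigma\Phi_\tau^\sigma$. Since $\Delta_i$ vanishes on constants,
\begin{equation*}
|\Delta_i\Phi_\tau^\sigma|\le2\eta\,q_i^\sigma|\Phi_\tau^\sigma-q_i^\sigma\Phi_\tau^\sigma|+b_i(\tau).
\end{equation*}
By Proposition~\ref{prop:variation} for $q^\sigma$, the first term contributes at most $4s\eta K^\sigma(c)$. Lowering the rate from $c$ to $b$ increases $\psi^\sigma$, so the second contributes at most $K^\sigma(b)$ by \eqref{eq:cost}. The resulting bound is at most $2K^\sigma(c)$, and Gronwall's inequality completes the proof.
\end{proof}

\subsection{Reliability function}

\begin{theorem}
\label{thm:R}
For every kernel, every initial law and all $L,M\ge1$,
\begin{equation*}
\EE\max_{0\le n<M}|\widehat R(n)-R(n)|\le\frac{Cs^2}{\sqrt L}.
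\end{equation*}
\end{theorem}

\begin{proof}
Put $c^n_i(\tau)=\one\{i\notin\Up,\ \tau\le n\}$, so that $R(n)=1-K^0(c^n)$ and $\widehat R(n)=1-K^1(c^n)$. The rate $c=c^n\vee b$ satisfies $0\le K^\sigma(c)-K^\sigma(c^n)\le K^\sigma(b)$. By Proposition~\ref{prop:compare}, on $\cG$,
\begin{equation*}
|\widehat R(n)-R(n)|\le|K^1(c)-K^0(c)|+e^2K^0(b)\le4s\eta+2e^2K^0(b).
\end{equation*}
The right side does not depend on $n$. By Proposition~\ref{prop:good}, \eqref{eq:truekill} and \eqref{eq:b}, its mean on $\cG$ is at most $Cs^2\eps$. On $\cG^c$ the error is at most one.
\end{proof}

Summing over $n$ shows that the matrix estimator of the calendar-truncated mean time to failure, $\sum_{n<M}R(n)$, has mean absolute error at most $Cs^2M/\sqrt L$.

\begin{myrem}
Theorem~\ref{thm:R} passes to continuous time. Suppose that the sojourn laws on $(0,\infty)$ have no atoms and that the trajectories are observed on $[0,t_0]$. Compute $\widehat R$ from the product-limit kernel, placing any unassigned mass at infinity. Then $\EE\sup_{t<t_0}|\widehat R(t)-R(t)|\le Cs^2/\sqrt L$.

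To see this, note that the proof above also applies with $c^n_\partial=0$. Round every sojourn up to a multiple of $t_0/M$. Almost surely, no jump occurs at $t_0$ and no completed duration equals another observed duration. For large $M$, the rounded sample therefore has the same product-limit masses, at locations converging to the original ones. The fitted and true failure-time laws converge weakly, and Fatou's lemma gives the claim.
\end{myrem}

\subsection{Discrete-time intensity of the hitting time}

The DTIHT is not monotone, and Proposition~\ref{prop:compare} does not apply to it directly. We return to the notation of Subsection~\ref{subsec:renewal} and split the entries of the fitted chain into two parts. The first is bounded at each time and will be paired with \eqref{eq:energy}. The second has bounded total mass and will be paired with \eqref{eq:local}.

\begin{proposition}
\label{prop:split}
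Work on $\cG$. Let $c\ge b$ be a rate and let $\psi=\psi^1$ refer to the fitted chain at times $\tau<M$. Put
\begin{equation*}
\Psi_i=\sum_{\tau<M}\psi_i(\tau),\qquad V=1+5s\sum_{i\ \mathrm{regular}}\delta_i\Psi_i.
\end{equation*}
For every regular $i$, there is a decomposition $\psi_i=\psi_i'+\psi_i''$ into non-negative sequences such that
\begin{equation*}
\max_\tau\psi_i'(\tau)\le e^2\Gamma_i,\qquad a_i\sum_\tau\psi_i''(\tau)\le e^2V.
\end{equation*}
\end{proposition}

\begin{proof}
For regular $i$, let $\Omega_i$ be the set of short outcomes whose destination $l$ satisfies $q_i(J=l,X\le v_i)\ge\delta_i$. Under both $q_i$ and $\qh_i$, the complement of $\Omega_i$ has mass at most $(2s+3)\delta_i\le5s\delta_i$. Put $\theta_i=1\wedge\{q_i(\Omega_i)/\qh_i(\Omega_i)\}$, with $\theta_i=1$ if $\Omega_i$ is empty. Then
\begin{equation}
\label{eq:trim}
1-q_i(\Omega_i)\le1-\theta_i\qh_i(\Omega_i)\le5s\delta_i.
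\end{equation}
For each destination represented in $\Omega_i$, the ratio of its fitted and true short masses lies between $1-1/(2s)$ and $1+1/(2s)$. After multiplication by $\theta_i$, it lies in $[\rho^{-1},\rho]$, where $\rho=(2s+1)/(2s-1)$.

Let $\widetilde q_i$ be the restriction of $\theta_i\qh_i$ to the unmarked outcomes of $\Omega_i$. Let $\widetilde P$ be its matrix of destination probabilities, and let $P$ be the matrix obtained from $q_i$ on the same outcomes. Rows of non-regular states are zero. Corresponding entries of $P$ and $\widetilde P$ are within a factor $\rho$. By \eqref{eq:trim} and the ratio bound for the marked destination, the row deficits $d=(I-P)\one$ and $\widetilde d=(I-\widetilde P)\one$ satisfy $\widetilde d\ge d/\rho$.

For a positive vector $x$, let $\mathcal L(P,x)$ be the matrix with off-diagonal entries $-P_{il}$ and row sums $x_i$. By the matrix forest theorem \citep[Theorem~1.2]{PT18}, each entry of its inverse is a ratio of homogeneous polynomials in the variables $P_{il}$ and $x_i$, with non-negative coefficients and degrees $s-1$ and $s$. The inverse is entrywise non-increasing in $x$ by the resolvent identity. Hence, for $\lambda>0$,
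\begin{equation*}
\mathcal L(\widetilde P,\widetilde d+\lambda\one)^{-1}\le\mathcal L(\widetilde P,d/\rho+\lambda\one)^{-1}\le\rho^{2s-1}\mathcal L(P,d+\lambda\one)^{-1}.
\end{equation*}
Letting $\lambda\downarrow0$ gives $\widetilde G:=\sum_{k\ge0}\widetilde P^k\le e^2\sum_{k\ge0}P^k$. Since $P$ contains only unmarked jumps of the true chain,
\begin{equation}
\label{eq:green}
\widetilde G_{ji}\le e^2\Gamma_i,\qquad a_i\widetilde G_{li}\le e^2\quad(l\in E).
\end{equation}

Now split $\qh_i$ into $\widetilde q_i$, its marked part and a remainder. By \eqref{eq:trim}, the remainder has mass at most $5s\delta_i$. The renewal equation of the killed chain gives
\begin{equation*}
\psi\le\pi'+\pi''+\psi*\widetilde q,
\end{equation*}
where $*$ is matrix convolution in time. Here $\pi'$ records arrivals by a marked jump. It is carried by $j$, and $\pi'_j(\tau)\le1$ because it is a probability. The term $\pi''$ records the initial law and the arrivals through the remainders, and has total mass at most $V$. Iteration gives $\psi\le(\pi'+\pi'')*\sum_k\widetilde q^{\,*k}$. At state $i$, the term generated by $\pi'$ is at most $\widetilde G_{ji}$ at each time. The term generated by $\pi''$ has total mass at most $V\max_l\widetilde G_{li}$. Let $\psi_i'$ be the minimum of $\psi_i$ and the first term, and apply \eqref{eq:green}.
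\end{proof}

\begin{theorem}
\label{thm:r}
For every kernel, every initial law and all $L,M\ge1$,
\begin{equation*}
\EE\max_{1\le m\le M}|\widehat r(m)-r(m)|\le\frac{C\,|\Dn|\,s^{7/2}}{\sqrt L}.
\end{equation*}
\end{theorem}

\begin{proof}
Write $r=\sum_{j\in\Dn}r_j$, where $r_j(m)$ is the probability of a jump from $\Up$ to $j$ at time $m$, and decompose $\widehat r$ in the same way. Since $|\widehat r-r|\le1$, it suffices to bound the mean of $\max_m|\widehat r_j(m)-r_j(m)|$ on $\cG$ by $Cs^{7/2}\eps$. Fix $j$ and work on $\cG$. Sums over $i$ run over regular states.

We first bound the one-step errors $\Delta_if_{i,t}$. With $\mu$ from Proposition~\ref{prop:renewal}, put
\begin{equation*}
\bar\eta_i=\int\eta_i(\zeta)\,\mu(d\zeta),\quad
\bar\beta_i(\tau)=\int\beta_i(\tau,\zeta)\,\mu(d\zeta),\quad
\xi_i(t)=\Delta_i\{f_{i,t}-h_i(t);X\le v_i\}.
\end{equation*}
As $\mu$ is deterministic, $\bar\eta_i$ and $\bar\beta_i$ satisfy the bounds of Proposition~\ref{prop:good}. No supremum over frequencies is needed.

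Let $1\le t\le M-\tau$. Given the first outcome $(l,x)$, the law of $T-x$ does not depend on $x$; let $Q_l$ be its quantile function. Then $\Phi=\Phi_{i,t}$ and $\phi=\phi^\zeta_{i,t}$ have the form required in Proposition~\ref{prop:monotone}, with $k_l=\zeta^{Q_l}\one\{Q_l<\infty\}$. Take $y=q_i\Phi$ and $z=q_i\phi$, and put $\chi=(\zeta^Xz_J-z)\one\{J\in E,X\le v_i\}$. Since $|\phi-\zeta^Xz_J|\le|\Phi-y|\le1$, \eqref{eq:local} gives $q_i|\chi|^2\le68a_i$. The function $\chi$ lies in the span of $e_i^\zeta$, and almost surely $\qh_i$ charges no $q_i$-null outcome with $J\in E$. Hence $|\Delta_i\chi|\le\eta_i(\zeta)(68a_i\delta_i)^{1/2}$. Add \eqref{eq:short} with $\sigma=0$ and integrate using \eqref{eq:spectral}. This gives
\begin{equation}
\label{eq:sup}
|\xi_i(t)|\le C\bar\eta_i(a_i+\sqrt s\,\delta_i).
\end{equation}
In the same way, \eqref{eq:long} gives
\begin{equation}
\label{eq:rest}
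|\Delta_if_{i,t}-\xi_i(t)|\le\bar\beta_i(\tau)+b_i(\tau).
\end{equation}
Next apply Proposition~\ref{prop:PL}(a), on $\cE_i$, to the vector of the functions $\{f_{i,t}-h_i(t)\}\one\{X\le v_i\}$, $1\le t\le M$. By \eqref{eq:energy},
\begin{equation}
\label{eq:l2}
\Xi_i:=\Bigl\{\frac{\Gamma_i}{\delta_i}\sum_{t=1}^M\xi_i(t)^2\Bigr\}^{1/2}
\qquad\text{satisfies}\qquad\|\Xi_i\|_\cG\le C\eps.
\end{equation}
If $\Gamma_i=\infty$, then \eqref{eq:energy} forces $\xi_i=0$ almost surely on $\cG$, and $\Xi_i=0$.

We now accumulate these errors. Put $\Theta=\sum_i(\bar\eta_i+\Xi_i)$, so that $\EE(\Theta;\cG)\le Cs^{3/2}\eps$. Define a rate by
\begin{equation*}
c_i(\tau)=b_i(\tau)+\bar\beta_i(\tau)+s\Theta\delta_i
\end{equation*}
for regular $i$ and $\tau<M$, and by $c=b$ elsewhere. Let $\psi$, $\Psi_i$ and $V$ be as in Proposition~\ref{prop:split}, and let $\widehat h$ be the fitted version of $h$. Conditioning on the first outcome gives
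\begin{equation*}
\widehat h_i(t)-h_i(t)=\Delta_if_{i,t}+\qh_i\{(\widehat h_J-h_J)(t-X);X<t\}.
\end{equation*}
Iterate this identity along the fitted chain, and use the bound $|\widehat h-h|\le1$ when the chain is killed. We obtain
\begin{align*}
|\widehat r_j(m)-r_j(m)|
&\le K^1(c)+\sum_i\sum_{\tau<m}\psi_i(\tau)|\Delta_if_{i,m-\tau}|\\
&\le2K^1(c)+\sum_i\sum_{\tau<m}\psi_i(\tau)|\xi_i(m-\tau)|,
\end{align*}
where the second line uses \eqref{eq:rest} and \eqref{eq:cost}. Split $\psi_i$ by Proposition~\ref{prop:split}. The Cauchy--Schwarz inequality and \eqref{eq:l2} give
\begin{equation*}
\sum_{\tau<m}\psi_i'(\tau)|\xi_i(m-\tau)|\le\Bigl\{e^2\Gamma_i\Psi_i\sum_{t=1}^M\xi_i(t)^2\Bigr\}^{1/2}=e\,(\delta_i\Psi_i)^{1/2}\,\Xi_i\le CV\Xi_i,
\end{equation*}
whereas \eqref{eq:sup} gives
\begin{equation*}
\sum_{\tau<m}\psi_i''(\tau)|\xi_i(m-\tau)|\le C\bar\eta_i(e^2V+\sqrt s\,\delta_i\Psi_i)\le CV\bar\eta_i.
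\end{equation*}
Neither bound depends on $m$. By \eqref{eq:cost} and the choice of $c$, we have $V\Theta\le\Theta+5K^1(c)$. Proposition~\ref{prop:compare} and \eqref{eq:truekill} now yield
\begin{equation*}
\max_m|\widehat r_j(m)-r_j(m)|\le C\{\Theta+K^0(c)\}\le C\Bigl\{s^2\Theta+s\eps+\sum_i\langle b_i+\bar\beta_i\rangle_i\Bigr\}.
\end{equation*}
The mean of the right side on $\cG$ is at most $Cs^{7/2}\eps$.
\end{proof}

\begin{myrem}
By Markov's inequality, the envelope $\widehat r(m)\pm C|\Dn|s^{7/2}/(\gamma\sqrt L)$ covers the whole DTIHT sequence with probability at least $1-\gamma$, for all $L$ and $M$. Also, whenever the Gaussian limit $\mathcal Z$ of $\sqrt L(\widehat r-r)$ in \citet[Theorem~5]{THV26} applies, Fatou's lemma gives $\EE\max_{m\le M}|\mathcal Z_m|\le C|\Dn|s^{7/2}$. The critical value of a constant-width Gaussian envelope is therefore bounded uniformly in the kernel and the horizon. No such claim is made for the studentized maximum.
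\end{myrem}

\section{Limits of horizon-free estimation}
\label{S:5}

This section shows that Theorem~\ref{thm:r} depends on both the estimator and the target. Below, $c_0$ denotes a positive absolute constant.

\subsection{Observed failure frequencies}

For reliability, the empirical survival function has a horizon-free risk by the inequality of \citet{DKW56}, and Theorem~\ref{thm:R} shows that fitting the model preserves this property. For the DTIHT, the direct estimator does not have it. Let $\bar r(m)$ be the proportion of trajectories with a failure at time $m$.

\begin{proposition}
Let $\Up=\{1\}$, $\Dn=\{2\}$, $\alpha=(1/2,1/2)$ and $q_{12}(x)=q_{21}(x)=2^{-x}$. For fixed $M\ge2$,
\begin{equation*}
\liminf_{L\to\infty}\sqrt L\;\EE\max_{m\le M}|\bar r(m)-r(m)|\ge c_0\sqrt{\log M}.
\end{equation*}
If $M\ge2\cdot4^L$, the maximal error equals $3/4$ with probability at least $1-e^{-1}$.
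\end{proposition}

\begin{proof}
The variables $Z_m$ are independent and uniform. Hence $r=1/4$, and the counts $L\bar r(m)$ at even times are independent binomial variables. The first claim follows from the central limit theorem, Fatou's lemma and the order of the maximum of independent Gaussian variables. Each count equals $L$ with probability $4^{-L}$, which gives the second.
\end{proof}

\subsection{Minimax lower bounds}

We use the standard lower bound for discrete distributions; see, for example, \citet{HJW15}. From $L$ independent draws of an unknown law on $k\ge2$ points, every estimator has worst-case mean total variation error at least $c_0\min\{1,\sqrt{k/L}\}$. Up to a factor two, the same bound holds for the maximal error of any collection of estimates of all subset probabilities, since one may pass to the nearest probability law.

\begin{proposition}
In the following statements, the infimum is over all estimators and the supremum is over all kernels and initial laws.
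\begin{enumerate}
\item[(a)] For every $s\ge2$, there are a partition of $E$ and an integer $M_s$ such that, for all $M\ge M_s$ and $L\ge1$,
\begin{equation*}
\inf_{\widetilde r}\sup_{q,\alpha}\EE\max_{m\le M}|\widetilde r(m)-r(m)|\ge c_0\min\{1,\sqrt{s/L}\}.
\end{equation*}
\item[(b)] For $s=2$ and every $M\ge9$, there is a set $A$ of coupled states such that, for all $L\ge1$,
\begin{equation*}
\inf_{\widetilde p}\sup_{q,\alpha}\EE\max_{m\le M}\bigl|\widetilde p(m)-\PP\{(Z_m,U_m)\in A\}\bigr|\ge c_0\min\{1,\sqrt{(\log M)/L}\}.
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
For (a) with $s\ge4$, put $k=\lfloor s/2\rfloor$ and choose distinct primes $p_1,\ldots,p_k$. Form $k$ disjoint two-state cycles, the $i$-th having up time $p_i-1$ and down time one. Start in its up state with unknown probability $\alpha_i$. The data amount to $L$ draws from $\alpha$, and
\begin{equation*}
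r(m)=\sum_{i=1}^k\alpha_i\one\{p_i\text{ divides }m+1\}.
\end{equation*}
If $M\ge p_1\cdots p_k$, every subset probability of $\alpha$ occurs as an ordinate, by the Chinese remainder theorem. For $s\in\{2,3\}$, use one cycle with unit sojourns and an unknown initial law on its two states. Then $r(1)$ is the initial mass of the up state.

For (b), let $k$ be the largest integer with $k2^k<M$. Start in state $1$, jump to state $2$ at a time with unknown law on $\{1,\ldots,k\}$, and remain there beyond the horizon. Concatenate all binary words of length $k$ into a sequence $(w_u)_{0\le u<k2^k}$, and put $A=\{(2,u):w_u=1\}$. At the times $m=k,2k,\ldots,k2^k$, the target runs through all subset probabilities of the unknown law. Since $k$ is of order $\log M$, the result follows.
\end{proof}

\section{Conclusion}
\label{S:6}

For a fixed number of physical states, the plug-in estimators recover the reliability function and the DTIHT over the whole observation window at rate $L^{-1/2}$, uniformly in the kernel and the horizon. They are therefore consistent along any sequence of horizons and models as $L\to\infty$, even when most transition rows are unobserved. Diverging exposure of every row is not needed for these curves to be accurate. The same conclusion fails for general age-dependent occupation probabilities.

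Several questions remain open. The upper bounds do not match the lower bound $\sqrt{s/L}$ in their dependence on $s$, and the constants have not been optimized for numerical use. Point availability is not covered, because \eqref{eq:spectral} concerns the instants of jumps and not the occupation of a state. The moments of the age-restricted failure-or-exit time involve the fitted chain beyond time $M$ and are also outside the present results.

\end{document}
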